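# Can Capacity Sets Beat the Grassmannian Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity sets of Shtok and Elad record how much $\ell_1$-mass a null vector of an $N\times L$ dictionary can place on one or two coordinates. They certify support sizes that Basis Pursuit recovers. We ask how small they can be over all dictionaries of a given size. For single coordinates the answer is governed by the Welch bound $\mu_G$. For pairs, equiangular tight frames give essentially $2\mu_G$. We prove that the universal lower bound is $\sqrt3\,\mu_G$, and that the constant $\sqrt3$ is optimal. We then show that this gain disappears at high redundancy, and at every order: if $L/N\to\infty$, however slowly, and $k$ is fixed, every dictionary has $k$ coordinates of joint capacity at least $(1-o(1))k/\sqrt N$. This is also sharp. The previously known lower bound is of order $\sqrt{k/N}$.

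*Keywords:* Basis Pursuit, capacity sets, null space constant, Welch bound.

## 1. Introduction

Let $D$ be a dictionary, that is, a real $N\times L$ matrix of rank $N<L$ whose columns (atoms) $d_j$, $j\in\Omega=\{1,\dots,L\}$, have unit length. Basis Pursuit (BP) looks for a sparse representation of a signal $s$ by solving
$$(P_1):\qquad \min_x\|x\|_1\quad\text{s.t.}\quad Dx=s .$$
It recovers every vector supported on $\Gamma\subset\Omega$ when the *capacity*
$$val(C_\Gamma)=\max\{\|\delta_\Gamma\|_1:\ \delta\in Null(D),\ \|\delta\|_1=1\}$$
is below $\frac12$ [6]. Capacities of large sets are hard to compute. Shtok and Elad [16] therefore bound them using the capacity vector $q_i=val(C_{\{i\}})$ and the capacity matrix $Q_{ij}=val(C_{\{i,j\}})$, both obtained by linear programming.

**Definition 1.1.** For $1\le k\le L$, put
$$\alpha_k=\max_{|\Gamma|=k}val(C_\Gamma),\qquad \beta_k=\frac{\alpha_k}{1-\alpha_k}\in(0,\infty],\qquad T_k=\frac{k}{2\alpha_k}.$$

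Thus $\alpha_1=\max q_i$ and $\alpha_2=\max Q_{ij}$. When finite, $\beta_k$ is the least constant such that
$$\|\delta_\Gamma\|_1\le\beta_k\|\delta_{\Gamma^c}\|_1\qquad(\delta\in Null(D),\ |\Gamma|\le k).\tag{1.1}$$
Averaging over $k$-subsets shows that BP recovers all supports of size $\ell$ with $k\le\ell<T_k$. So $T_k$ is the support size certified by the largest capacity of order $k$.

The benchmark used in [16] is the *Grassmannian bound*
$$T_G=\frac12\Big(1+\frac1{\mu_G}\Big),\qquad \mu_G=\sqrt{\frac{L-N}{N(L-1)}},$$
which is the most that the classical coherence test can certify. In the experiments of [16], the support sizes certified by $Q$ were always close to $T_G$, a fact left unexplained there. This suggests an extremal question: *how small can the capacity matrix and its higher-order analogues be, and by how much can $T_k$ exceed $T_G$?*

We give two sharp answers, stated here for $\mu_G\to0$.

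* The ratio $T_2/T_G$ is asymptotically at most $2/\sqrt3\approx1.155$, and this value is approached (Theorem A).
* If $L/N\to\infty$, then $T_k/T_G\le1+o(1)$ for every fixed $k$, and the value $1$ is approached (Theorem B).

Section 2 reviews the known bounds. Section 3 treats dictionaries of arbitrary size, and Section 4 highly redundant ones. Section 5 compares the results with the experiments of [16] and says what remains open. The dictionaries that approach $\sqrt3$ are constructed in Appendix A.

## 2. Background

The coherence $\mu=\max_{i\ne j}|\langle d_i,d_j\rangle|$ obeys the Welch bound $\mu\ge\mu_G$, with equality exactly for equiangular tight frames [17]. Donoho and Elad [6] showed that $q_i\le\mu/(1+\mu)$. Hence
$$\alpha_k\le\frac{k\mu}{1+\mu}.\tag{2.1}$$
Capacities of higher order were used for certification by Cho and Xu [5], whose notation $\alpha_k,\beta_k$ we follow.

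At order one, the argument behind the Welch bound gives $\beta_1\ge\mu_G$, that is, $T_1\le T_G$. Bounds of this kind go back to Gluskin (see [13]) and appear in the work of Juditsky and Nemirovski [10]. Alon's rank bound [1] improves them by more than a constant only when $L$ is superpolynomial in $N$.

The closest earlier work at order $k$ is by Nelson, Nguyễn and Woodruff [13]. They prove that $\ell_1/\ell_1$ recovery with factor $1+\varepsilon$, which amounts to $\beta_k=O(\varepsilon)$, needs $\Omega(k/\varepsilon^2+k\log(\varepsilon L/k)/\varepsilon)$ rows. For $L\ge2N$ polynomial in $N$ and small $k$, this reads
$$\beta_k\ge c\sqrt{k/N}.\tag{2.2}$$
Between (2.2) and the best case $k/\sqrt N$ of (2.1) there is a factor $\sqrt k$. Random dictionaries follow the square-root law up to a logarithm: by the Garnaev–Gluskin theorem [9], some null spaces have
$$\alpha_k\le C\sqrt{k\log(eL/N)/N}.\tag{2.3}$$

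Extensions of the Welch bound are known for restricted isometry constants [15], and Bukh and Cox [3] sharpened it at small $L-N$ by studying the null space. We know of no earlier lower bound on $\alpha_k$, $k\ge2$, whose constant is sharp as $L-N\to\infty$.

## 3. Capacity Sets of Arbitrary Dictionaries

In this section $n=L-N$, $P$ is the orthogonal projector onto $Null(D)$, and $p_i=P_{ii}$. From $P^2=P$ and the Cauchy–Schwarz inequality,
$$\sum_lp_l=n,\qquad\sum_{i\ne l}P_{il}^2=p_l(1-p_l),\qquad\sum_l\sqrt{p_l(1-p_l)}\le\sqrt{nN}.\tag{3.1}$$
As in [13], we obtain null vectors by projecting sparse sign vectors. A dictionary is *tight* if $DD^T=\frac LNI$. In that case $P=I-\frac NLD^TD$ and $p_i=n/L$.

### 3.1 Equiangular Tight Frames

The dictionaries that are optimal at order one gain nothing from the capacity matrix.

**Proposition 3.1.** *For an equiangular tight frame, $Q_{ij}=2\mu_G/(1+\mu_G)$ for all $i\ne j$. Hence $T_2=T_G$.*

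**Proof.** The upper bound is (2.1). All off-diagonal entries of $P$ have modulus $c=\mu_GN/L$. Let $\delta=P(e_i+\operatorname{sign}(P_{ij})e_j)$ and $b=n/L+c$. Then $|\delta_i|=|\delta_j|=b$ and $\|\delta\|_2^2=2b$. The other entries lie in $\{0,\pm2c\}$, so their $\ell_1$-norm is $(2b-2b^2)/(2c)$. Therefore $Q_{ij}\ge2c/(2c+1-b)=2\mu_G/(1+\mu_G)$. $\Box$

### 3.2 A Welch Bound for the Capacity Matrix

Let $E_Q$ denote the mean of $Q_{ij}$ over $i<j$.

**Theorem A.**

1. *Every dictionary satisfies $\beta_2\ge\sqrt3\,\mu_G$. Equivalently, $T_2\le1+\dfrac1{\sqrt3\,\mu_G}$.*
2. *If $D$ is tight, then also $\dfrac1{E_Q}\le1+\dfrac1{\sqrt3\,\mu_G}$, and $\dfrac1{Q_{ij}}\le1+\dfrac1{\sqrt2\,\mu_G}$ for every pair.*
3. *For every $\eta>0$ there are dictionaries with arbitrarily small $\mu_G$ and $\beta_2\le(\sqrt3+\eta)\mu_G$.*

The constant comes from the classical comparison between the mean difference of two samples and the standard deviation, which is extremal for the uniform distribution [14]. To minimize $\max q_i$ one wants all off-diagonal entries of $P$ to have the same modulus. To minimize $\max Q_{ij}$ one wants them spread uniformly over an interval.

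**Proof.** Consider $\delta^\pm=P(e_i\pm e_j)$. We have
$$|\delta^\pm_i|+|\delta_j^\pm|\ge p_i+p_j\pm2P_{ij}.$$
Since $\frac12(|u+v|+|u-v|)=\max(|u|,|v|)$, the average $\ell_1$-mass of $\delta^+$ and $\delta^-$ outside $\{i,j\}$ is
$$\Delta_{ij}=\sum_{l\ne i,j}\max(|P_{il}|,|P_{jl}|).$$
Applying the definition of $Q_{ij}$ to both vectors and averaging gives
$$(1-Q_{ij})(p_i+p_j)\le Q_{ij}\Delta_{ij}.\tag{3.2}$$

Fix $l$ and arrange the numbers $|P_{il}|$, $i\neq l$, as $a_0\le\dots\le a_{L-2}$. The contribution of $l$ to $\sum_{i<j}\Delta_{ij}$ is
$$\sum_{t=0}^{L-2}t\,a_t\le\Big(\sum_{t=0}^{L-2}t^2\Big)^{1/2}\sqrt{p_l(1-p_l)}\le\sqrt{\frac{(L-1)^3}{3}}\sqrt{p_l(1-p_l)}.$$
By (3.1),
$$\sum_{i<j}\Delta_{ij}\le\sqrt{\frac{(L-1)^3nN}3}=\frac{(L-1)n}{\sqrt3\,\mu_G}=\frac1{\sqrt3\,\mu_G}\sum_{i<j}(p_i+p_j).\tag{3.3}$$
Inequality (3.2) remains true with $\alpha_2$ in place of $Q_{ij}$. Summing it and using (3.3) proves part 1.

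If $D$ is tight, then $p_i=p=n/L$, and (3.2) reads $Q_{ij}\ge(1+\Delta_{ij}/2p)^{-1}$. The right side is convex in $\Delta_{ij}$, so Jensen's inequality and (3.3) give the bound on $E_Q$. Also, by Cauchy–Schwarz,
$$\Delta_{ij}\le\sqrt{2(L-1)p(1-p)}=\frac{2p}{\sqrt2\,\mu_G}.$$
This proves part 2. Part 3 is proved in Appendix A. $\Box$

### 3.3 Higher Orders

The same approach identifies the leading constant in (2.2).

**Proposition 3.2.** *Every dictionary satisfies*
$$\beta_k\ge\Big(1-\frac1L\Big)^k\frac{k\,\mu_G}{\sqrt{2k/\pi}+3/2}.$$
*For each fixed $k$ there are dictionaries with $\mu_G\to0$ and $\beta_k\le(\sqrt{\pi k/2}+o(1))\mu_G$.*

So the largest limiting value of $T_k/T_G$ is $\sqrt{2k/\pi}+O(1)$.

**Proof.** Let $S$ be a sum of $k$ independent copies of a symmetric variable with variance one and characteristic function $\varphi$. For $0\le x\le1$,
$$e^{-kx}-(1-x)^k\le\tfrac12kx^2e^{-(k-1)x}\le x/2.$$
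Since $\varphi(t)\ge1-t^2/2$, we get $\varphi(t)^k\ge e^{-kt^2/2}-t^2/4$ on $[0,1]$. Hence
$$\mathbb E|S|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)^k}{t^2}dt\le\sqrt{\frac{2k}\pi}+\frac2\pi\Big(\frac14+2\Big)\le c_k:=\sqrt{\frac{2k}\pi}+\frac32 .$$

Draw indices $i_1,\dots,i_k$ and signs $\epsilon_1,\dots,\epsilon_k$ independently and uniformly. Put $\Gamma=\{i_1,\dots,i_k\}$ and $\delta=P\sum_a\epsilon_ae_{i_a}$. Let $z$ be the sum of those $\epsilon_ae_{i_a}$ whose index is drawn only once. Averaging over the signs gives
$$\mathbb E\|\delta_\Gamma\|_1\ge\mathbb E\langle z,\delta\rangle=k(1-1/L)^{k-1}n/L.$$
On the other hand, by (3.1),
$$\mathbb E\|\delta_{\Gamma^c}\|_1\le\sum_l\mathbb E\Big|\sum_a\epsilon_aP_{li_a}\mathbf 1_{i_a\ne l}\Big|\le c_k\sum_l\sqrt{\frac{p_l(1-p_l)}L}\le c_k\sqrt{\frac{nN}L}.$$
Now apply (1.1). The examples are given in Appendix A. $\Box$

## 4. Highly Redundant Dictionaries

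The examples of Appendix A have $L/N\to1$. At high redundancy the behavior changes: the largest capacity grows linearly with the order, as it does in the crude estimate (2.1).

**Theorem B.** *There is an absolute constant $C$ such that the following holds for all $k\ge1$ and $0<\eta<1$. If*
$$\log\frac LN\ \ge\ \frac{Ck^2}{\eta^3}\log\frac{2k}\eta,$$
*then every $N\times L$ dictionary satisfies*
$$\beta_k\ge(1-\eta)\frac k{\sqrt N}.$$

Least squares represents a typical atom through the others with $\ell_1$-norm at most about $\sqrt N$. The theorem says that some signed sum of $k$ atoms costs hardly more. Such a representation has to favor atoms that correlate with all $k$ atoms at once, so we must reweight the dictionary.

The difficulty is that reweighting can distort the least-squares formula. It can, for instance, concentrate on one block of a direct sum. We therefore first choose weights for which no further mild reweighting causes much distortion.

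### 4.1 Choosing the Weights

Choosing weights through an extremal determinant is an idea familiar from the work of Lewis [12] and from Forster's isotropic position [8]. Here the determinant is minimized, with an entropy penalty.

Fix $0<\lambda\le1$. For a probability vector $\rho$ on $\Omega$, write
$$\bar\rho_j=\rho_j+\frac\lambda L,\qquad A_\rho=\sum_j\bar\rho_j\,d_jd_j^T\succ0.$$
Let $KL(\rho\|\nu)=\sum_j\rho_j\log(\rho_j/\nu_j)$, and let $u$ be the uniform vector. Choose $\nu$ to minimize
$$\Phi(\rho)=\frac1N\log\det A_\rho+\lambda\,KL(\rho\|u).$$
Multiplying $D$ on the left by an invertible matrix preserves its null space and changes $\Phi$ by a constant. Until the end of Section 4.2 we therefore give up the normalization of the atoms and assume $A_\nu=I$. In particular,
$$\sum_j\bar\nu_j\|d_j\|_2^2=N,\qquad\sum_i\nu_i\langle v,d_i\rangle^2\le\|v\|_2^2\quad(v\in\mathbb R^N).\tag{4.1}$$

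**Lemma 4.1.** *We have $\max_j\nu_j\le(2e/\lambda)^{1/\lambda}/L$. For every probability vector $\rho$,*
$$\operatorname{tr}\big[(A_\rho-I)^2(A_\rho+I)^{-1}\big]\le2\lambda N\,KL(\rho\|\nu).$$

**Proof.** The first term of $\Phi$ is smooth on the simplex, and the second has slope $-\infty$ as one leaves the boundary. Hence all $\nu_j>0$, and for some constant $c$,
$$\|d_j\|_2^2/N+\lambda\log(L\nu_j)=c\qquad(j\in\Omega).\tag{4.2}$$
Averaging against $\nu$ gives $c\le1+\lambda KL(\nu\|u)$. Since $A_u\preceq(1+1/\lambda)A_\nu$ and $\Phi(\nu)\le\Phi(u)$, we have $\lambda KL(\nu\|u)\le\log(2/\lambda)$. The first claim now follows from (4.2).

Next,
$$KL(\rho\|u)-KL(\nu\|u)=KL(\rho\|\nu)+\sum_j(\rho_j-\nu_j)\log(L\nu_j).$$
By (4.2), the last sum equals $-\operatorname{tr}(A_\rho-I)/(\lambda N)$. Thus $\Phi(\rho)\ge\Phi(\nu)$ says that
$$\operatorname{tr}(A_\rho-I)-\log\det A_\rho\le\lambda N\,KL(\rho\|\nu).$$
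To finish, apply to each eigenvalue of $A_\rho$ the inequality
$$x-1-\log x=\int_1^x\frac{t-1}t\,dt\ge\frac{(x-1)^2}{2(x+1)}.\qquad\Box$$

Let $G=D^TD$. The next lemma turns the approximate formula $d_i\approx\sum_j\rho_jG_{ji}d_j$ into an exact one.

**Lemma 4.2.** *For every probability vector $\rho$ there is an $L\times L$ matrix $H=\operatorname{diag}(\rho)G+R$ such that*
$$DH=D,\qquad\sum_i|H_{ii}|\le3N,$$
$$\sum_j\Big(\sum_i\nu_iR_{ji}^2\Big)^{1/2}\le\sqrt{\lambda N}\Big(1+\sqrt{8\,KL(\rho\|\nu)}\Big).$$

**Proof.** Put $A=A_\rho$ and $W=(I+A)^{-1}(I-A)$. Then $W$ is symmetric, $\|W\|\le1$, and $I+W=2(I+A)^{-1}$. Define
$$H=\operatorname{diag}(\bar\rho)\,G+\operatorname{diag}(\bar\rho+\bar\nu)\,D^TWD .$$
Then $DH=AD+(A+I)WD=D$. Further,
$$H_{ii}=\bar\rho_i\,d_i^T(I+W)d_i+\bar\nu_i\,d_i^TWd_i,$$
so $\sum_i|H_{ii}|\le2\operatorname{tr}[A(I+A)^{-1}]+N\le3N$.

Finally, $R_{ji}=\frac\lambda L\langle d_j,d_i\rangle+(\bar\rho_j+\bar\nu_j)\langle Wd_j,d_i\rangle$. By (4.1), Cauchy–Schwarz and $\sum_j(\bar\rho_j+\bar\nu_j)\le4$, the sum to be bounded is at most
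$$\sum_j\frac\lambda L\|d_j\|_2+\sum_j(\bar\rho_j+\bar\nu_j)\|Wd_j\|_2\le\sqrt{\lambda N}+2\sqrt{\operatorname{tr}[W^2(A+I)]}.$$
Lemma 4.1 completes the proof. $\Box$

### 4.2 Proof of Theorem B

We may assume $\beta=\beta_k<\infty$. Set
$$\lambda=\frac{\eta^3}{432k^2},\qquad h=\lceil\eta k/3\rceil,\qquad m=k-h+1,\qquad\zeta=(k+3N)\max_j\nu_j .$$
Then $(1-\eta/3)k\le m\le k$. By Lemma 4.1, $\zeta\le4k(N/L)(2e/\lambda)^{1/\lambda}$. For a large enough absolute constant $C$, the hypothesis therefore gives $\zeta\le\eta/3$.

**Part 1. A random support and its certificate.** Let $X_a=\epsilon_ae_{i_a}$, $1\le a\le k$, where the indices have law $\nu$, the signs are uniform, and all are independent. Put $\Gamma=\{i_1,\dots,i_k\}$. Let $z$ be the sum of those $X_a$ whose index is drawn only once.

By (1.1), $|\langle z,\delta\rangle|\le\beta\|\delta_{\Gamma^c}\|_1$ on $Null(D)$. The Hahn–Banach theorem gives $y\in\mathbb R^L$ with
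$$y_\Gamma=0,\qquad\|y\|_\infty\le\beta,\qquad z+y\perp Null(D).\tag{4.3}$$
Choose $y$ as a function of $(\Gamma,z)$ only. It is then a symmetric function of $X_1,\dots,X_k$.

**Part 2. Product weights.** The following weights are a form of the classical Riesz products. For $X$ distributed as $X_1$, define
$$B_j(X)=\frac{(GX)_j}{\|d_j\|_2},\qquad w_j^\pm(X)=1-\mathbb E|B_j|+|B_j(X)|\pm B_j(X).$$
The variable $B_j$ is symmetric, and $\mathbb EB_j^2\le1$ by (4.1). Hence
$$w_j^\pm\ge0,\qquad\mathbb Ew_j^\pm=1,\qquad\mathbb E(w_j^\pm)^2=1+var|B_j|+\mathbb EB_j^2\le3 .$$
By Jensen's inequality, $\mathbb E[w_j^\pm\log w_j^\pm]\le\log3$.

For $1\le a\le m$, put
$$\pi_j^a=\prod_{b<a}w_j^+(X_b)\prod_{a<b\le m}w_j^-(X_b),\qquad Z_a=\sum_j\nu_j\pi_j^a,\qquad\rho^a_j=\frac{\nu_j\pi_j^a}{Z_a},$$
with $\rho^a=\nu$ if $Z_a=0$. These quantities depend only on $\mathcal F_a=(X_b)_{b\le m,\,b\ne a}$. We have $\mathbb EZ_a=1$, so $\mathbb E[Z_a\log Z_a]\ge0$ and
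$$\mathbb E\big[Z_a\,KL(\rho^a\|\nu)\big]=\sum_j\nu_j\mathbb E[\pi_j^a\log\pi_j^a]-\mathbb E[Z_a\log Z_a]\le k\log3.\tag{4.4}$$
Since $w_j^+-w_j^-=2B_j$, the following sum telescopes:
$$\sum_{a=1}^m\pi_j^aB_j(X_a)=\frac12\Big(\prod_{b\le m}w_j^+(X_b)-\prod_{b\le m}w_j^-(X_b)\Big).\tag{4.5}$$
Its expected absolute value is at most $1$, whatever the value of $m$.

**Part 3. Testing the certificate.** Let $H^a=\operatorname{diag}(\rho^a)G+R^a$ be the matrix of Lemma 4.2 for $\rho^a$. It depends only on $\mathcal F_a$. The vector $(I-H^a)X_a$ lies in $Null(D)$, and $\langle y,X_a\rangle=0$. So (4.3) gives
$$\langle z,(I-H^a)X_a\rangle=\langle y,\operatorname{diag}(\rho^a)GX_a\rangle+\langle y,R^aX_a\rangle.\tag{4.6}$$
We multiply (4.6) by $Z_a$, take expectations, and sum over $a\le m$. There are three terms to estimate.

*The left side.* Write $z=\chi_aX_a+z'$, where $\chi_a$ indicates that $i_a$ is drawn only once, and $z'$ does not depend on $\epsilon_a$. Averaging over $\epsilon_a$ leaves $\chi_a(1-H^a_{i_ai_a})$. By Lemma 4.2, its expectation given $\mathcal F_a$ is at least
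$$1-k\max_j\nu_j-\sum_i\nu_i|H^a_{ii}|\ge1-\zeta.$$
The total is thus at least $m(1-\zeta)$.

*The first term on the right.* By (4.5) and (4.1), its total is
$$\sum_j\nu_j\|d_j\|_2\;\mathbb E\Big[y_j\sum_{a\le m}\pi_j^aB_j(X_a)\Big]\le\beta\sum_j\nu_j\|d_j\|_2\le\beta\sqrt N .$$

*The second term on the right.* Given $\mathcal F_a$, the $h$ vectors $X_a,X_{m+1},\dots,X_k$ are independent and identically distributed, and $y$ is symmetric in them. Denote their sum by $Y$. Then
$$\mathbb E[\langle y,R^aX_a\rangle\mid\mathcal F_a]=\frac1h\mathbb E[\langle y,R^aY\rangle\mid\mathcal F_a]\le\frac\beta h\,\mathbb E[\|R^aY\|_1\mid\mathcal F_a].$$
Each coordinate of $R^aY$ is a sum of $h$ independent centered terms. So the last expression is at most
$$\frac\beta{\sqrt h}\sum_j\Big(\sum_i\nu_i(R^a_{ji})^2\Big)^{1/2}.$$
Lemma 4.2, (4.4) and Cauchy–Schwarz now bound the total by
$$m\beta\sqrt{\frac{\lambda N}h}\Big(1+\sqrt{8k\log3}\Big)\le4k^{3/2}\beta\sqrt{\frac{3\lambda N}{\eta k}}=\frac\eta3\,\beta\sqrt N .$$

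Together, the three estimates give $m(1-\zeta)\le(1+\eta/3)\beta\sqrt N$. Therefore
$$\beta\sqrt N\ge(1-\eta/3)^3k\ge(1-\eta)k.\qquad\Box$$

### 4.3 The Smallest Capacity

**Corollary 4.3.** *Suppose that $L/N\to\infty$, $L\le\frac12N^{3/2}$ and $k^2\log(2k)=o(\log(L/N))$. Then, over all $N\times L$ dictionaries,*
$$\min_D\alpha_k=(1+o(1))\frac k{\sqrt N},\qquad\max_DT_k=(1+o(1))\,T_G .$$

**Proof.** Here $\mu_G\sim N^{-1/2}$ and $k=o(\sqrt N)$. The lower bound on $\alpha_k$ is Theorem B with $\eta\to0$ slowly.

For the upper bound we use a standard variant of the Steiner construction [7]. Let $p\equiv3\pmod 4$ be the largest prime with $p^2+p+1\le N$, so that $p\sim\sqrt N$. Index $p^2+p+1$ of the coordinates by the points of the projective plane of order $p$. On each line, place the $p+1$ normalized rows of Paley's Hadamard matrix of order $p+1$.

For large $N$ this gives $(p+1)(p^2+p+1)\ge L$ unit vectors of coherence $1/(p+1)$. Keep $L$ of them, perturb them slightly to obtain rank $N$, and apply (2.1). $\Box$

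Theorem B is not restricted to BP. Suppose that some decoder recovers every $x$ from $Dx$ with $\ell_1$-error at most $1+\varepsilon$ times the best $k$-term error. It must output $0$ on $Null(D)$, so $\beta_k\le\varepsilon$. Under the hypothesis of Theorem B this forces $N\ge(1-\eta)^2k^2/\varepsilon^2$. In this range the quadratic dependence on $k$ in coherence-based constructions is necessary.

## 5. Comparison with the Experiments

For the size $128\times256$ used in [16], $T_G\approx8.48$. By Theorem A, no dictionary of that size has $T_2>1+\sqrt{85}\approx10.22$.

For a tight dictionary, such as the identity–DCT pair of [16], the same ceiling applies to the mean-based threshold $1/E_Q$ of [16, Conjecture B]. The value of $E_Q$ reported there corresponds to a threshold of about $7.9$.

The sampling algorithm of [16] does more: it chooses a good partition of each random support into pairs. For tight dictionaries, part 2 of Theorem A limits it to sizes below $1+1/(\sqrt2\mu_G)\approx\sqrt2\,T_G$.

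This limit is approached even at high redundancy. Take the direct sum of two copies of a union of a growing number of mutually unbiased bases of $\mathbb R^{N/2}$. A pair with one atom in each copy has $Q_{ij}=\max(q_i,q_j)\le\sqrt{2/N}$. A typical support of size $\ell$ splits into such pairs, apart from $O(\sqrt\ell)$ atoms. So most supports of size $(\sqrt2-o(1))T_G$ are certified. This does not conflict with Theorem B, which concerns the largest capacity.

These results explain why the curves in [16] could not lie far above $T_G$ for the tight dictionary. They do not explain why the observed ratio is so close to one.

Two further questions remain open. We have not determined the least value of $\beta_2/\mu_G$ at a fixed redundancy such as $L=2N$. Also, for fixed $\eta$, the value of $\log(L/N)$ needed in Theorem B is at least of order $k$ by (2.3), while our proof uses order $k^2\log k$.

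## Appendix A

We prove part 3 of Theorem A and the second claim of Proposition 3.2. The following lemma shows that it is enough to construct the null space.

**Lemma A.1.** *Let $V\subset\mathbb R^L$ be a nonzero subspace with $\|\delta\|_\infty\le\|\delta\|_1/(3\sqrt L)$ for all $\delta\in V$. Then $V$ is the null space of a dictionary with unit atoms.*

**Proof.** Let $P$ project onto $V$, and let $p_i=P_{ii}$. Applying the hypothesis to $Pe_i$ gives $p_i\le\sqrt{p_i}/3$, so $p_i\le1/9$.

Put $\Pi=I-P$ and $S=(\Pi_{ij}^2)$. The $i$-th row of $I-S$ has $\ell_1$-norm
$$1-(1-p_i)^2+p_i(1-p_i)\le\tfrac13.$$
Hence $S\omega=\mathbf 1$ has a solution with $\|\omega-\mathbf 1\|_\infty\le\frac12$. The matrix $\Pi\operatorname{diag}(\omega)\Pi$ is positive semidefinite, has unit diagonal, and has null space $V$. Factor it as $D^TD$. $\Box$

**Part 1. A random vector with nearly uniform inner products.** If $m\ge4$ is a power of $4$, then $\mathbb R^m$ contains $m/2+1$ mutually unbiased orthonormal bases: vectors from different bases have inner product $\pm m^{-1/2}$ [4]. Let $\mathcal K_m$ consist of these vectors and their negatives, scaled to length $\sqrt m$. It has $m(m+2)$ elements.

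A uniform $b\in\mathcal K_m$ satisfies
$$\mathbb E\,bb^T=I,\qquad\mathbb E\langle b,x\rangle^4\le3\|x\|_2^4.\tag{A-1}$$
To see the second claim, consider for each basis the space of traceless matrices that are diagonal in it. These spaces are mutually orthogonal. For a unit vector $x$, Bessel's inequality for $xx^T-I/m$ gives $\sum_v\langle v,x\rangle^4\le3/2$, where $v$ runs over all $m(m/2+1)$ basis vectors. This is the claim after rescaling.

Fix $J\ge1$ and put
$$M=2^J,\qquad m_t=4^tm\quad(0\le t<J),\qquad n=\sum_tm_t=\frac{m(M^2-1)}3.$$
Let $b=(b^0,\dots,b^{J-1})$ be uniform in $\mathcal K=\prod_t\mathcal K_{m_t}\subset\mathbb R^n$. The blocks are independent and symmetric, so (A-1) holds for $b$. By Hölder's inequality,
$$F(x):=\mathbb E|\langle b,x\rangle|\ge\|x\|_2/\sqrt3.\tag{A-2}$$
A typical inner product in $\mathcal K$ is $\sqrt m\sum_t\pm2^t$, which is uniform on an arithmetic progression.

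Call $a,\tilde a\in\mathcal K$ *separated* if $a^t\ne\pm\tilde a^t$ for every $t$. Below, $m\to\infty$ with $J$ fixed.

**Lemma A.2.** *Uniformly over separated $a,\tilde a$ and $x\in\mathbb R^n$,*
$$|\langle a,x\rangle|+|\langle\tilde a,x\rangle|\le(1+o(1))\,M\sqrt m\,F(x).$$

**Proof.** Put $\xi_t=\langle a^t,b^t\rangle/\sqrt{m_t}$, and define $\tilde\xi_t$ likewise. Both equal $\pm1$ outside an event of probability $O(1/m)$. Both have second moment $1$, so that event contributes $O(1/m)$ to their second moments. The pair $(\xi_t,\tilde\xi_t)$ is symmetric, and by separation
$$|\mathbb E\xi_t\tilde\xi_t|=|\langle a^t,\tilde a^t\rangle|/m_t\le m_t^{-1/2}.$$
Hence the law of $(\xi_t,\tilde\xi_t)_{t<J}$ tends in total variation to that of $2J$ independent signs.

Let $\theta_t=(\xi_t+\tilde\xi_t)/2$ and $f=\operatorname{sign}(\sum_t2^t\theta_t)$, with $\operatorname{sign}0=0$. Then $\mathbb E[f\mid b^t]=g_t(\theta_t)$, where $g_t$ is odd and $|g_t|\le1$. On $\{0,\pm1\}$, oddness means $g_t(\theta)=g_t(1)\theta$.

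We compute $g_t(1)$ in the limiting model. There $U=\sum2^t\xi_t$ and $\tilde U=\sum2^t\tilde\xi_t$ are independent and uniform on the odd integers in $(-M,M)$. Therefore $\mathbb E[\operatorname{sign}(U+\tilde U)\mid U]=U/M$, and
$$g_t(1)/2=\mathbb E[f\xi_t]=\mathbb E[U\xi_t]/M=2^t/M.$$

It follows that $\mathbb E[f\mid b^t]$ differs from $2^t(\xi_t+\tilde\xi_t)/M$ by $o(1)$ in $L_2$. Now $\mathbb E[\xi_tb^t]=a^t/(2^t\sqrt m)$. Also, by (A-1), $\|\mathbb E[gb^t]\|_2\le\|g\|_{L_2}$ for every scalar variable $g$. Thus
$$\Big\|\mathbb E[fb]-\frac{a+\tilde a}{M\sqrt m}\Big\|_2=o(1).$$
Since $|f|\le1$, this gives
$$|\langle a+\tilde a,x\rangle|\le M\sqrt m\,\big(F(x)+o(1)\|x\|_2\big).$$
Apply the same bound with $-\tilde a$ in place of $\tilde a$, and use (A-2). $\Box$

**Part 2. Sampling.** We use the empirical method for approximating zonoids [2]. Let $b$ be any random vector in $\mathbb R^n$ with $\mathbb Ebb^T=I$, and define $F$ as above. Take $L_0=\lceil n^{3/2}\rceil$ independent copies $b_j$. Put $\psi(v)=\min(|v|,n^{1/4})$ and
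$$\Xi=\sup_{\|x\|_2\le1}\Big(F(x)-\frac1{L_0}\sum_j\psi(\langle b_j,x\rangle)\Big)\ge0 .$$
We have $|v|-\psi(v)\le n^{-1/4}v^2$, and $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction principle [11, Theorem 4.12] give, with independent signs $\epsilon_j$,
$$\mathbb E\,\Xi\le n^{-1/4}+\frac4{L_0}\mathbb E\Big\|\sum_j\epsilon_jb_j\Big\|_2\le5n^{-1/4}.\tag{A-3}$$

**Part 3. Proof of part 3 of Theorem A.** Take $b$ from Part 1, and delete each $b_j$ that fails to be separated from some other sample. The deleted fraction $\tau$ satisfies
$$\mathbb E\tau\le2JL_0/m^2=O(n^{-1/2}).$$
So some outcome has $\Xi+n^{1/4}\tau=O(n^{-1/4})$. For it, $L\sim L_0$ pairwise separated vectors remain. Each deleted vector contributed at most $n^{1/4}$ to the sum in $\Xi$. By (A-2), the remaining vectors therefore satisfy
$$\sum_{j=1}^L|\langle b_j,x\rangle|\ge(1-o(1))\,L\,F(x)\qquad(x\in\mathbb R^n).\tag{A-4}$$

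The space $V=\{(\langle b_j,x\rangle)_{j\le L}:x\in\mathbb R^n\}$ has dimension $n$. By Lemma A.2 and (A-4), for $\delta\in V$ and $i\ne j$,
$$|\delta_i|+|\delta_j|\le(1+o(1))\frac{M\sqrt m}L\|\delta\|_1 .$$
The coefficient is $o(L^{-1/2})$, so Lemma A.1 makes $V$ the null space of a dictionary with $N=L-n$.

For this dictionary $\mu_G\sim\sqrt n/L\to0$. Since $M\sqrt m=\sqrt{3n/(1-4^{-J})}$,
$$\beta_2\le(1+o(1))\sqrt{\frac3{1-4^{-J}}}\;\mu_G .$$
Choose $J$ large, and then $m$ large. $\Box$

**Part 4. The examples for Proposition 3.2.** Let $b$ be standard Gaussian and take $L=L_0$. Then $F(x)=\sqrt{2/\pi}\,\|x\|_2$, and by (A-3), inequality (A-4) holds with probability tending to one.

By Gaussian tail bounds, with probability tending to one we also have $\|b_i\|_2^2=(1+o(1))n$ and $\langle b_i,b_j\rangle=o(n)$, uniformly in $i\ne j$. Every signed sum of $k$ distinct samples then has length $(1+o(1))\sqrt{kn}$.

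Hence any $k$ coordinates carry at most a fraction $(1+o(1))\sqrt{\pi kn/2}\,/L$ of the $\ell_1$-mass of a vector in $V$. Lemma A.1 and $\mu_G\sim\sqrt n/L$ complete the proof. $\Box$
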